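# Minimal constraint sets in convex integer programs with many feasible points

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $c(n,k)$ be the least number such that every finite system of convex inequalities with exactly $k$ solutions in $\mathbb Z^n$ has a subsystem of at most $c(n,k)$ inequalities with the same integer solutions. By the theorem of Doignon, Bell and Scarf, $c(n,0)=2^n$. We prove that $c(n,k)$ lies between two absolute constant multiples of $n\,k^{(n-1)/(n+1)}$ whenever $n\ge2$ and $k\ge(5n\log^3(2n))^{n+1}$. The published estimates placed the coefficient of $k^{(n-1)/(n+1)}$ between order $1/n$ and $(3n)^{5n}$. Our upper bound holds for all $k\ge1$ with an extra factor, which is $e^{o(n)}$ when $k^{1/(n+1)}/\log^3(2n)\to\infty$. We also show that the threshold for $k$ cannot be lowered to $n^{\gamma n}$ with $\gamma<1/2$.

**Keywords** Convex integer programming · Quantitative Helly number · Lattice polytope

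## 1 Introduction

This paper concerns the convex integer program

$$\text{minimize } f_0(x) \tag{1}$$

$$\text{subject to: } x\in\mathcal G=\{x\in\mathbb Z^n \mid f_i(x)\le0,\ i\in J\}, \tag{2}$$

where $n\ge 2$, the set $J$ is finite, and all functions $f_i:\mathbb R^n\to\mathbb R$ are convex. We ask how many constraints are needed to determine $\mathcal G$. Let $c(n,k)$ be the least number such that, whenever $|\mathcal G|=k$, some subsystem of at most $c(n,k)$ constraints defines the same set $\mathcal G$. This number is unchanged if only linear constraints are admitted, or if arbitrary convex sets are admitted [3, Lemma 8].

Doignon [10], Bell [5] and Scarf [18] proved that $c(n,0)=2^n$. The main theorem of Obuchowska [15, Theorem 4] gives the bound $2^n$ for infeasible systems built from integer valued convex functions. Since $2^n$ is attained, the room for improvement lies in the quantitative form of the theorem, where $k\ge1$. There [5] and, for its class of functions, [15, Theorem 5] give the bound $(k+2)^n$.

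Aliev, Bassett, De Loera and Louveaux [1] obtained a bound linear in $k$. We use it in the simple form

$$c(n,k)\le(k+1)2^n. \tag{3}$$

Chestnut, Hildebrand and Zenklusen [7, Theorem 3.9] proved that, for $k\geq 1$ and absolute constants $a,b>0$,

$$c(n,k)\le a\,2^nk\exp(-b\log^{1/7}k). \tag{4}$$

The closest earlier work is by Averkov, González Merino, Paschke, Schymura and Weltge [3, Theorem 4]. Using Andrews' bound [2] on the number of vertices of a lattice polytope, they found the correct exponent of $k$:

$$\Big\lfloor (k/(2n))^{\frac1{n+1}}\Big\rfloor^{n-1}\le c(n,k)\le(3n)^{5n}k^{\frac{n-1}{n+1}}.$$

They asked how $c(n,k)$ behaves when $n$ and $k$ both vary.

We improve both of their estimates. With $t=k^{1/(n+1)}$ and an absolute constant $C$, we prove

$$\frac n{12}\exp\Big(-\frac{24n}t\Big)\ \le\ \frac{c(n,k)}{k^{(n-1)/(n+1)}}\ \le\ Cn\exp\Big(\frac{Cn\log^3(2n)}t\Big).$$

The upper bound holds for all $k\ge1$, and the lower bound for $t\ge24$. For $t\ge5n\log^3(2n)$ this determines $c(n,k)$ up to an absolute constant factor. For $t=O(\log^3(2n))$ we claim no improvement on (3) or (4).

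Section 2 collects the quoted results and proves two analytic lemmas. Section 3 begins with a packing inequality for the vertices of a lattice polytope, which is the main new step. It then gives the two bounds, their consequences, and an example that limits the range of $k$.

Several ingredients come from earlier work. Separating wide from flat polytopes, and using a paraboloid for the lower bound, follow [3]. Macbeath regions were applied to vertices of lattice polytopes by Bárány and Larman [4], and packings of such regions go back to [11]. The function used to order points is the entropic barrier of Bubeck and Eldan [6].

## 2 Auxiliary results

Logarithms are natural. A convex body is a compact convex set with nonempty interior, and a lattice polytope is a polytope with integer vertices.

**Definition 1** For a lattice polytope $P$, let $v(P)$ be the number of its vertices and $k(P)$ the number of its other integer points. The covering radius $\mu(K)$ of a convex body $K\subset\mathbb R^d$ is the least $\mu>0$ with $\mu K+\mathbb Z^d=\mathbb R^d$.

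**Theorem 1** [3, Theorem 2]

(i) *$c(n,k)$ is at most the maximum of $v(P)$ over lattice polytopes $P\subset\mathbb R^n$ with $k(P)\le k$.*

(ii) *If a lattice polytope in $\mathbb R^n$ has exactly $k+q$ integer points and at least $q$ vertices, then $c(n,k)\ge q$.*

For (ii), take a linear description of the polytope and add $q$ inequalities, each cutting off a different vertex and no other integer point of the polytope. All coefficients can be chosen integral. Our lower bounds therefore also hold within the class of systems considered in [15].

The next result is the subspace flatness theorem of Reis and Rothvoss.

**Theorem 2** [16] *There is an absolute constant $C_0\ge1$ with the following property. Put $\ell_d=C_0\log^3(2d)$. For every convex body $K\subset\mathbb R^d$ there are $j\in\{1,\dots,d\}$ and a linear map $\pi:\mathbb R^d\to\mathbb R^j$ such that $\pi(\mathbb Z^d)=\mathbb Z^j$ and*

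$$\operatorname{vol}_j(\pi K)\le(\ell_d/\mu(K))^j.$$

We also need a standard comparison of volume with the number of integer points.

**Lemma 1** *Let $K\subset\mathbb R^d$ be a convex body with $\mu(K)\le\delta$. Then $|K\cap\mathbb Z^d|\le(1+\delta)^d\operatorname{vol}K$. If $\delta<1$, then $|\operatorname{int}K\cap\mathbb Z^d|\ge(1-\delta)^d\operatorname{vol}K$.*

*Proof* Choose a measurable fundamental domain $F\subset\delta K$ of $\mathbb Z^d$. The sets $x+F$ with $x\in K\cap\mathbb Z^d$ are disjoint, have volume 1, and lie in $(1+\delta)K$. If $\delta<1$, the sets $x-F$ with $x\in\operatorname{int}K\cap\mathbb Z^d$ cover $(1-\delta)\operatorname{int}K$. □

For a convex body $K\subset\mathbb R^n$ and $u\in\operatorname{int}K$, define the centred Macbeath region and its dual norm by

$$M_u=(K-u)\cap(u-K),\qquad |\zeta|_u=\max_{z\in M_u}\langle\zeta,z\rangle .$$

If $u=y+\lambda z$ with $z\in M_y$ and $0\le\lambda<1$, then

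$$(1-\lambda)M_y\subset M_u\subset(1+\lambda)M_y. \tag{5}$$

The first inclusion follows from $u+(1-\lambda)M_y\subset y+M_y\subset K$. For the second, if $w\in M_u$, then $y\pm w/(1+\lambda)$ is a convex combination of the points $u\pm w$ and $y-z$ of $K$.

The anisotropic Sobolev inequality [13], combined with Hölder's inequality, gives the following. If $M$ is an origin-symmetric convex body and $F\ge0$ is a nonzero Lipschitz function with compact support, then

$$\int\max_{z\in M}\langle\nabla F,z\rangle\ \ge\ n\left(\frac{\operatorname{vol}M}{\operatorname{vol}\{F>0\}}\right)^{1/n}\int F. \tag{6}$$

We need a version in which $M$ varies with the point.

**Lemma 2** *Let $D\subset\operatorname{int}K$ be compact, with $\operatorname{vol}M_u\ge1000^n$ for all $u\in D$. Let $g\ge0$ be Lipschitz and zero outside $D$, with $\operatorname{vol}\{g>0\}\le2^n$. Then*

$$\int_D|\nabla g(u)|_u\,du\ge34n\int g .$$

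*Proof* Choose a maximal set $Y\subset D$ such that the sets $y+\frac1{10}M_y$, $y\in Y$, are pairwise disjoint. They lie in $K$ and their volumes are bounded below, so $Y$ is finite. Let $\|\cdot\|_y$ be the norm with unit ball $M_y$, and put

$$b_y(u)=\max\{0,1-2\|u-y\|_y\},\qquad Z=\sum_{y\in Y}b_y^n .$$

Fix $u\in D$. By maximality, $u+\frac1{10}M_u$ meets some $y+\frac1{10}M_y$. Applying (5) at a common point gives $M_u\subset\frac{11}9M_y$, and hence $\|u-y\|_y\le\frac29$. Thus $Z(u)\ge2^{-n}$.

For any $y$ with $b_y(u)>0$, (5) gives

$$\tfrac12M_y\subset M_u\subset\tfrac32M_y. \tag{7}$$

The set $y+\frac1{10}M_y$ then lies in $u+\frac65M_u$ and has volume at least $15^{-n}\operatorname{vol}M_u$. So there are at most $18^n$ such $y$, and Hölder's inequality gives

$$\sum_yb_y^{n-1}\le18Z^{(n-1)/n}\le36Z\quad\text{on }D.$$

By (7) we also have $|\nabla b_y(u)|_u\le3$ almost everywhere on $D$. The functions $\chi_y=b_y^n/Z$ form a Lipschitz partition of unity near $D$, and almost everywhere on $D$,

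$$\sum_y|\nabla\chi_y|_u\le\frac2Z\sum_y|\nabla(b_y^n)|_u\le216n .$$

Apply (6) to $F=\chi_yg$ and $M=\frac12M_y$. By (7), $M\subset M_u$ wherever $F(u)>0$, and $\nabla F=0$ almost everywhere else. Therefore

$$250n\int\chi_yg\le\int_D\chi_y|\nabla g|_u+\int_Dg\,|\nabla\chi_y|_u .$$

Summing over $y$ proves the lemma. □

Now let $Q\subset\mathbb R^n$ be a convex body with centroid $0$. Its entropic barrier is

$$\phi(u)=\sup_\xi\big(\langle\xi,u\rangle-\Lambda(\xi)\big),\qquad \Lambda(\xi)=\log\Big(\frac1{\operatorname{vol}Q}\int_Qe^{\langle\xi,x\rangle}dx\Big).$$

We use only its basic properties (see [6]). It is smooth and strictly convex on $\operatorname{int}Q$, tends to $+\infty$ at the boundary, and equals $+\infty$ off $\operatorname{int}Q$. For $u\in\operatorname{int}Q$ and $\xi=\nabla\phi(u)$, the probability density

$$p_u(x)=e^{\langle\xi,x\rangle-\Lambda(\xi)}/\operatorname{vol}Q,\qquad x\in Q,$$

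has mean $u$ and differential entropy $\log\operatorname{vol}Q-\phi(u)$. If $u\in\frac12Q$, Jensen's inequality on $u+\frac12Q\subset Q$ gives $\Lambda(\xi)\ge\langle\xi,u\rangle-n\log2$ for all $\xi$. Hence

$$\phi\le n\log2\quad\text{on }\tfrac12Q. \tag{8}$$

If a random vector $Y$ in $\mathbb R^n$ has a log-concave density $p$ and entropy $h=-\mathbb E\log p(Y)$, then (see [12])

$$\sup p\le e^{n-h},\qquad\operatorname{Var}(\log p(Y))\le n. \tag{9}$$

The next lemma is akin to the volume bound for $L_p$ centroid bodies in [14]. We prove the form we need directly.

**Lemma 3** *For $u\in\operatorname{int}Q$ and every integer $m\ge1$,*

$$\operatorname{vol}\Big\{y\ \Big|\ \max\{\phi(u+y),\phi(u-y)\}\le\phi(u)+\frac{8n}m\Big\}\ge e^{-9n-\phi(u)}\,m^{-\frac{n+1}2}\operatorname{vol}Q .$$

*Proof* Put $\xi=\nabla\phi(u)$. Let $X_1,\dots,X_m$ be independent with density $p_u$, and let $Y=\frac1m\sum X_i-u$. Then $Y$ has mean $0$ and a log-concave density $p$. By the entropy power inequality [8], its entropy $h$ satisfies

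$$e^h\ge m^{-n/2}e^{-\phi(u)}\operatorname{vol}Q. \tag{10}$$

Let $Y'$ be an independent copy of $Y$, and let $q$ be the log-concave density of $W=(Y+Y')/2$. Jensen's inequality, nonnegativity of relative entropy, and concavity of $\log p$ give, in turn,

$$\log q(0)\ge\mathbb E\log q(W)\ge\mathbb E\log p(W)\ge-h .$$

The last two steps are an argument of Cover and Zhang [9]. With $\lambda=2^{-n-2}e^{-h}$, the inequality reads $\int p(y)p(-y)\,dy\ge4\lambda$.

Consider the symmetric convex set $S=\{y\mid p(y)\ge\lambda,\ p(-y)\ge\lambda\}$. Its complement contributes at most $2\lambda$ to this integral. By (9),

$$\operatorname{vol}S\ge2^{-n-1}e^{h-2n},\qquad\text{and so}\qquad\lambda\operatorname{vol}S\ge e^{-6n}. \tag{11}$$

For $y\in\frac12S$, the set $y+\frac12S$ lies in $S$ and has centroid $y$. Hence, for every $\zeta$,

$$m\big(\Lambda(\xi+\zeta)-\Lambda(\xi)-\langle\zeta,u\rangle\big)=\log\mathbb Ee^{m\langle\zeta,Y\rangle}\ge m\langle\zeta,y\rangle+\log(2^{-n}\lambda\operatorname{vol}S)\ge m\langle\zeta,y\rangle-7n .$$

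Rearranging and taking the supremum over $\zeta$ yields

$$\phi(u+y)\le\phi(u)+\langle\xi,y\rangle+7n/m\qquad(y\in\tfrac12S). \tag{12}$$

It remains to control the linear term. Applying (9) to $p_u$ gives $\mathbb E\langle\xi,Y\rangle^2\le n/m$. By (11), the average of $\langle\xi,y\rangle^2$ over $S$ is at most $ne^{6n}/m$. Write $S_r=\{y\in S\mid|\langle\xi,y\rangle|\le r\}$. Markov's inequality gives $\operatorname{vol}S_r\ge\frac12\operatorname{vol}S$ for $r=e^{4n}/\sqrt m$.

Since $S$ is convex and symmetric, $\operatorname{vol}(S_r)/r$ is nonincreasing in $r$ by Brunn's theorem. Thus

$$\operatorname{vol}S_{1/m}\ge\tfrac12e^{-4n}m^{-1/2}\operatorname{vol}S .$$

By (12), the set in the statement contains $\frac12S_{1/m}$. By (11), its volume is at least $2^{-2n-2}e^{h-6n}m^{-1/2}\ge e^{h-9n}m^{-1/2}$. Now apply (10). □

## 3 The quantitative theorem of Doignon, Bell and Scarf for convex integer systems

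By Theorem 1, we must bound the number of vertices of a lattice polytope. We do this by attaching disjoint sets of large volume to the vertices.

**Theorem 3** *Let $m\ge1$ be an integer and let $Q\subset\mathbb R^n$ be a convex body with*

$$\mu(Q)\le\tfrac12,\qquad\operatorname{vol}Q\ge e^{25n}m^{\frac{n+1}2}.$$

*Then every lattice polytope $P\subset\mathbb R^n$ satisfies*

$$n\,m\,v(P)\le\operatorname{vol}(P+Q).$$

*Proof* Translate $Q$ so that its centroid is $0$, and let $\phi$ be its entropic barrier. Let $\theta\in\mathbb R^n$ have rationally independent coordinates. Call $u\in\operatorname{int}Q$ a *record* for $\theta$ if

$$\phi(u+z)>\phi(u)\quad\text{for all }z\in\mathbb Z^n\text{ with }\langle\theta,z\rangle>0 .$$

The records form a Borel set $R_\theta\subset Q$.

*Step 1: the packing.* For each vertex $x$ of $P$, choose such a vector $\theta_x$ in the interior of the normal cone at $x$. Suppose that $x+u=y+w$ for distinct vertices $x,y$, with $u\in R_{\theta_x}$ and $w\in R_{\theta_y}$. Since $w=u+(x-y)$ and $\langle\theta_x,x-y\rangle>0$, we have $\phi(w)>\phi(u)$. By symmetry $\phi(u)>\phi(w)$, a contradiction.

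The sets $x+R_{\theta_x}$ are thus disjoint subsets of $P+Q$. It suffices to prove $\operatorname{vol}R_\theta\ge nm$ for each $\theta$. Put $\eta=8n/m$, fix $s\in\{n,n+\eta,\dots,n+(m-1)\eta\}$, and call a record $u$ *active* if $s<\phi(u)<s+\eta$. Let $A$ be the volume of the set of active records. We show that $A\ge n$. Summing over the $m$ values of $s$ then finishes the proof.

*Step 2: an identity for consecutive records.* Define

$$\Phi(u)=\min\Big\{1,\max\Big\{0,\frac{\phi(u)-s}\eta\Big\}\Big\},\qquad g(u)=\max\Big\{0,\ \inf_{z\in\mathbb Z^n,\ \langle\theta,z\rangle>0}\Phi(u+z)-\Phi(u)\Big\}.$$

Both functions are Lipschitz on $\mathbb R^n$. The function $g$ vanishes outside $R_\theta$ and outside the compact set $D=\{\phi\le s+\eta\}$.

Write $\mathbb E$ for the average over cosets of $\mathbb Z^n$, so that an integral over $\mathbb R^n$ is the average of the sums over cosets. By strict convexity, on almost every coset the finite values of $\phi$ are distinct and differ from $s$ and $s+\eta$. List the records of such a coset as $u_1,\dots,u_r$, in increasing order of $\phi$. The definition of a record gives the following.

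- The point $u_1$ minimizes $\phi$ on the coset. The coset meets $\frac12Q$, so $\phi(u_1)<s$ by (8).
- For $i<r$, the point $u_{i+1}$ minimizes $\phi$ among the points $w$ of the coset with $\langle\theta,w\rangle>\langle\theta,u_i\rangle$.
- No point $w$ of the coset in $\operatorname{int}Q$ has $\langle\theta,w\rangle>\langle\theta,u_r\rangle$.

Let $u_{r+1}$ be any point of the coset outside $Q$. Then $g(u_i)=\Phi(u_{i+1})-\Phi(u_i)$ for $1\le i\le r$, and these values sum to 1. Moreover, $g(u_i)>0$ only if $u_i$ is active or is the last record with $\phi<s$. Consequently

$$\int g=1,\qquad\operatorname{vol}\{g>0\}\le1+A. \tag{13}$$

Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Compare $g$ with $0$ and with the countably many functions $\Phi(\cdot+z)-\Phi$. For almost every coset, it follows that $\nabla g$ vanishes at all nonrecords and that

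$$\nabla g(u_i)=\nabla\Phi(u_{i+1})-\nabla\Phi(u_i)\qquad(1\le i\le r). \tag{14}$$

Also $\nabla\Phi(u_1)=\nabla\Phi(u_{r+1})=0$. Integration by parts, followed by summation by parts on each coset, gives

$$n=-\int\langle\nabla g(u),u\rangle\,du=\mathbb E\sum_{i=1}^{r-1}\langle\nabla\Phi(u_{i+1}),u_{i+1}-u_i\rangle. \tag{15}$$

*Step 3: two estimates of the gradient.* Take Macbeath regions with respect to $K=\{\phi\le s+2\eta\}$, whose interior contains $D$. If $w$ is active, $u\in D$ and $z\in M_u$, convexity gives

$$\langle\nabla\phi(w),u+z-w\rangle\le\phi(u+z)-\phi(w)\le2\eta .$$

Since $\nabla\Phi(w)=\nabla\phi(w)/\eta$, we obtain

$$|\nabla\Phi(w)|_u\le2+\langle\nabla\Phi(w),w-u\rangle .$$

Apply this to the two terms of (14), with $(w,u)=(u_{i+1},u_i)$ and $(w,u)=(u_i,u_i)$. Inactive records have $\nabla\Phi=0$, and each active record occurs twice as $w$. By (15),

$$\int_D|\nabla g(u)|_u\,du\le4A+n. \tag{16}$$

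On the other hand, each $u\in D$ has $\phi(u)\le s+\eta\le9n$. So $M_u$ contains the set in Lemma 3, and

$$\operatorname{vol}M_u\ge e^{-18n}m^{-\frac{n+1}2}\operatorname{vol}Q\ge e^{7n}\ge1000^n .$$

Suppose that $A<n$. Then $\operatorname{vol}\{g>0\}\le n+1\le2^n$ by (13). Lemma 2 makes the left side of (16) at least $34n$, while the right side is less than $5n$. This contradiction shows that $A\ge n$. □

We can now prove the upper bound.

**Theorem 4** *There is an absolute constant $C$ such that, for all $n\ge2$ and $k\ge1$, with $t=k^{1/(n+1)}$,*

$$c(n,k)\le Cn\exp\Big(\frac{Cn\log^3(2n)}t\Big)\,k^{\frac{n-1}{n+1}}.$$

*Proof* Let $\ell_d$ be as in Theorem 2. If $t<16\ell_n$, then (3) gives $c(n,k)\le2^{n+9}\ell_n^2k^{(n-1)/(n+1)}$. The exponential factor in the statement is at least $\exp(Cn/(16C_0))$, so the assertion holds for large $C$.

Assume now that $t\ge16\ell_n$, and put

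$$\delta=\frac{4\ell_n}t+\frac1{4n}\le\frac12,\qquad B=C_1n\,e^{C_1n\delta},$$

where $C_1$ is a sufficiently large absolute constant. We claim that, for $1\le d\le n$, every lattice polytope $P\subset\mathbb R^d$ satisfies

$$v(P)\le Bt^{-2}\big(k(P)+t^{d+1}\big). \tag{17}$$

Taking $d=n$ and using Theorem 1(i) then gives $c(n,k)\le2Bk^{(n-1)/(n+1)}$, as required.

We prove (17) by induction on $d$, keeping $n,t,\delta,B$ fixed. For $d=1$ it follows from $v(P)\le2\le B$. Let $d\ge2$. If $P$ is not full-dimensional, apply the induction hypothesis in a lattice hyperplane containing it. Otherwise there are two cases.

*Case 1: $\mu(P)\le\delta$.* Put $V=\operatorname{vol}P$ and $\rho=\delta+1/d$. The integer translates of $\rho P$ cover $\mathbb R^d$, so $\rho^dV\ge1$. Hence

$$m=\big\lfloor(\rho^dV)^{\frac2{d+1}}\big\rfloor$$

is a positive integer, and $m\ge\frac12d^{-2}V^{2/(d+1)}$. Theorem 3 applies in dimension $d$ with $Q=e^{25}\rho P$, and gives

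$$v(P)\le\frac{(1+e^{25}\rho)^dV}{dm}\le2d\exp\big(e^{25}(1+n\delta)\big)V^{\frac{d-1}{d+1}}.$$

By Lemma 1, $V\le(1-\delta)^{-d}k(P)\le e^{2n\delta}k(P)$. Thus $v(P)\le B\,k(P)^{(d-1)/(d+1)}$ for large $C_1$. This implies (17), because $x^{(d-1)/(d+1)}\le\max\{t^{-2}x,\,t^{d-1}\}$ for all $x\ge0$.

*Case 2: $\mu(P)>\delta$.* Take $j$ and $\pi$ from Theorem 2. Since $\mu(\pi P)\le\mu(P)$, Lemma 1 gives

$$|\pi P\cap\mathbb Z^j|\le\Big(\frac{(1+\mu(P))\ell_d}{\mu(P)}\Big)^j\le W^j,\qquad W=\frac{2\ell_d}\delta\le\min\Big\{\frac t2,\ 8n\ell_d\Big\}.$$

If $j=d$, then $\pi$ is injective and

$$v(P)\le W^d\le8n\ell_d\,2^{1-d}\,t^{d-1}\le Bt^{d-1},$$

since $\ell_d2^{1-d}$ is bounded by an absolute constant.

If $j<d$, the vertices of $P$ lie in at most $t^j$ fibres of $\pi$. The integer points of each such fibre form an affine lattice of rank $d-j\ge1$. Let $P_i$ be the convex hull of the vertices of $P$ in the $i$th fibre. Then $\sum v(P_i)=v(P)$ and $\sum k(P_i)\le k(P)$. By induction,

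$$v(P)\le\sum_iBt^{-2}\big(k(P_i)+t^{d-j+1}\big)\le Bt^{-2}\big(k(P)+t^{d+1}\big).\qquad\square$$

The lower bound uses a lattice that both packs and covers well. It is supplied by a greedy argument of Rogers [17].

**Lemma 4** *For each $d\ge1$ there are a lattice $L\subset\mathbb R^d$ of rank $d$ and a number $\beta\in[2^{-d},2^d]$ with the following properties. Every nonzero vector of $L$ has Euclidean length at least 1. For $y\ge0$, the number $N(y)$ of points $x\in L$ with $\|x\|^2\le y$ satisfies*

$$\beta\max\{0,\sqrt y-2\}^d\le N(y)\le\beta(\sqrt y+2)^d .$$

*Proof* Start with $L=\mathbb Z^d$. Suppose the Euclidean covering radius $r$ of $L$ exceeds 2. Take a point at distance $r$ from $L$, and a point $z\in\frac12L$ within $r/2$ of it. Then $z$ is at distance more than 1 from $L$. So $L\cup(L+z)$ is a lattice with half the determinant, and its minimum distance is still at least 1.

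The determinant cannot fall below the volume of a ball of radius $\frac12$, so this process ends with $r\le2$. Let $\beta$ be the volume of the unit ball divided by $\det L$. The Voronoi cell contains the ball of radius $\frac12$ and lies in the ball of radius 2. All the estimates follow by comparing volumes. □

**Theorem 5** *If $n\ge2$ and $t=k^{1/(n+1)}\ge24$, then*

$$c(n,k)\ge\frac n{12}\,e^{-24n/t}\,k^{\frac{n-1}{n+1}}.$$

*Proof* Apply Lemma 4 with $d=n-1$, and identify $\mathbb Z^n$ with $L\times\mathbb Z$ by a linear map. Let

$$X=\{(x,y)\in L\times\mathbb Z\mid\|x\|^2\le y\}.$$

For $x\in L$ put $z_x=(x,\lceil\|x\|^2\rceil)$. The affine function $(x',y')\mapsto y'-2\langle x,x'\rangle+\|x\|^2$ is less than 1 at $z_x$. It is at least 1 at every other point of $X$: for $x'\ne x$ it is at least $\|x'-x\|^2$, and for $x'=x$ we have $y'\ge\|x\|^2+1$. So $z_x$ is a vertex of the convex hull of any finite subset of $X$ containing it.

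For an integer $H\ge0$, the number of points of $X$ with $y\le H$ is

$$\Sigma(H)=\sum_{y=0}^HN(y)\le\beta\int_0^{H+1}(\sqrt y+2)^{n-1}dy\le\frac{2\beta}{n+1}\big(\sqrt{H+1}+2\big)^{n+1}.$$

Let $H$ be the largest integer with $\Sigma(H)\le k$. Order $X$ lexicographically, comparing $y$ first, and let $P$ be the convex hull of the first $k+N(H)$ points. Lexicographic initial segments of $\mathbb R^n$ are convex, as is the region $\|x\|^2\le y$. Hence $P$ contains no further lattice points. It contains the $N(H)$ points $z_x$ with $\|x\|^2\le H$, so Theorem 1(ii) gives $c(n,k)\ge N(H)$.

Define $r$ by $k=\frac{2\beta}{n+1}r^{n+1}$. Since $\beta\le2^{n-1}$, we have $r\ge t/2\ge12$. Since $k<\Sigma(H+1)$, we have $r\le\sqrt H+4$. Therefore

$$N(H)\ge\beta(r-6)^{n-1}\ge e^{-24n/t}\beta r^{n-1}=e^{-24n/t}\beta^{\frac2{n+1}}\Big(\frac{n+1}2\Big)^{\frac{n-1}{n+1}}k^{\frac{n-1}{n+1}}.$$

Finally, $\beta^{2/(n+1)}\ge\frac14$, and $x^{1-1/x}\ge e^{-1/e}x\ge\frac23x$ for $x=(n+1)/2$. □

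Theorems 4 and 5 together give the sharp order.

**Corollary 1** *There is an absolute constant $C'$ such that, for $n\ge2$ and $k\ge(5n\log^3(2n))^{n+1}$,*

$$\frac1{100}\,n\,k^{\frac{n-1}{n+1}}\le c(n,k)\le C'\,n\,k^{\frac{n-1}{n+1}}.$$

*Proof* The exponential factor in Theorem 4 is at most $e^{C/5}$. Also $t\ge13n\ge26$, so Theorem 5 applies with $e^{-24n/t}\ge e^{-2}$. □

Theorem 4 and (4) also imply the inequality $c(n,k)=O(2^nk^{(n-1)/(n+1)})$ asked about in [3], uniformly for $n\ge 2$ and $k\ge1$. If $t\ge2C\log^3(2n)$, the coefficient in Theorem 4 is at most $Cne^{n/2}$. For smaller $t$, use (4) and the fact that $t^2\exp(-b((n+1)\log t)^{1/7})$ is bounded in that range.

As in [1] and [15, Theorem 6], a bound for systems carries over to the optimization problem.

**Corollary 2** *Let $k\ge(5n\log^3(2n))^{n+1}$. Suppose that exactly $k$ feasible points of (1)–(2) satisfy $f_0(x)\le z$, and that some feasible point does not. Then there is $I\subset J$ with $|I|\le C'nk^{(n-1)/(n+1)}-1$ such that the program with constraints indexed by $I$ has exactly the same $k$ feasible points of value at most $z$.*

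*Proof* Add the constraint $f_0(x)-z\le0$ to (2) and apply Corollary 1. The resulting subsystem must contain the added constraint, since otherwise it would admit all of $\mathcal G$. □

**Remark** For fixed $0<\gamma<\frac12$, the threshold in Corollary 1 cannot be replaced by $n^{\gamma n}$, even if $C'n$ is replaced by any polynomial in $n$.

To see this, take Lemma 4 with $d=n$ large, and put $T=\lceil2n^\gamma\rceil+2\ge10$. Then

$$\frac{N(4T^2)}{N(T^2)}\ge\Big(\frac{2T-2}{T+2}\Big)^n\ge\Big(\frac32\Big)^n .$$

So some integer $H\in[T^2,4T^2)$ has $N(H+1)\ge(3/2)^{n/(3T^2)}N(H)$. Let $P$ be the convex hull of the lattice points with $\|x\|^2\le H+1$. Each of these with $\|x\|^2>H$ is a vertex, because every other lattice point $x'\in P$ satisfies

$$2\langle x,x'\rangle=\|x\|^2+\|x'\|^2-\|x-x'\|^2\le\|x\|^2+H<2\|x\|^2 .$$

For $k=N(H)\ge((T-2)/2)^n\ge n^{\gamma n}$, Theorem 1(ii) now gives, for large $n$,

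$$c(n,k)\ge N(H+1)-N(H)\ge k\exp\big(n^{1-2\gamma}/100\big).$$

The smallest valid threshold therefore lies between $n^{(1/2-o(1))n}$ and $n^{(1+o(1))n}$. We do not determine where it lies in this interval.
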